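# Nonparametric Bayes testing for high-dimensional rare events: sharp thresholds for Bayes optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of rare variants compare event counts between two groups at a large number $n$ of sites, each with its own unknown baseline rate. Datta, Banerjee and Dunson (2023) do this by thresholding posterior probabilities in a Dirichlet process Poisson–Gamma mixture, and they conjecture that this rule is asymptotically Bayes optimal. We show that the answer is decided by the exposure $T$, which bounds the mean count at a site. If $T\le n^{1/2-\epsilon}$, the rule attains the oracle risk with leading constant one, for arbitrary laws of the rates and however slowly the expected number of signals diverges. If $T\ge n^{1/2+\epsilon}$, the conjecture is false. The failure is due to the prior: an explicit rule without tuning parameters attains the oracle risk for all $T\le n^{1-\epsilon}$. No rule does so when $T\ge n^{1+\epsilon}$.

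## 1 Introduction

A case–control sequencing study records the number of variant alleles in two groups at each of $n$ positions. The baseline mutation rate is unknown and changes between positions, and the groups differ at only a small fraction $p$ of them. Datta, Banerjee and Dunson (2023), building on Guindani et al. (2014), give the law $P$ of the rates a Dirichlet process (DP) prior. At each level of a multiresolution search, they flag the sites with a large posterior probability of unequal rates. They prove weak consistency of the underlying Poisson mixture and conjecture, in their Section 3, that the testing rule is asymptotically optimal in the sense of Bogdan et al. (2011). We determine when this is true.

**Motivation** Optimality theory for sparse multiple testing largely assumes a known null distribution. It covers the Benjamini–Hochberg procedure (Bogdan et al., 2011; Neuvial and Roquain, 2012), shrinkage priors (Datta and Ghosh, 2013; Ghosh and Chakrabarti, 2017) and spike-and-slab rules (Abraham et al., 2024). The closest work in spirit is that of Roquain and Verzelen (2022), who find when an oracle can be mimicked if the location and scale of the null are unknown. Ignatiadis and Sen (2025) learn the law of Gaussian variances nonparametrically and obtain asymptotic false discovery control. For paired Poisson counts, Donoho and Kipnis (2022) study global detection using conditional P-values, which eliminate the baseline rather than learn it.

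For DP mixtures, the recent oracle inequalities of Ignatiadis and Kankanala (2026) and Favaro and Fortini (2026) concern squared error loss and rest on Hellinger contraction. Contraction alone cannot settle the conjecture, because $p$ may be far smaller than the squared contraction rate. The whole signal component is then too small for a Hellinger bound to see. To our knowledge, no oracle-risk theorem was available for a DP test with an unknown infinite-dimensional null.

Our results are as follows, where "optimal" means attaining the risk of the oracle that knows $(p,P)$, uniformly over such pairs.

| Exposure | DP rule | Best possible rule |
|---|---|---|
| $T\le n^{1/2-\epsilon}$ | optimal (Theorem 1) | optimal |
| $n^{1/2+\epsilon}\le T\le n^{1-\epsilon}$ | can lose a power of $n$ (Theorem 3) | optimal (Theorem 2) |
| $T\ge n^{1+\epsilon}$ | not optimal | not optimal (Theorem 4) |

The positive results (*vide* Section 3) rest on two facts. First, few signals fall where the null cannot be learned. Second, stick-breaking yields a posterior analogue of the gradient condition for nonparametric maximum likelihood (Lindsay, 1983), which keeps the posterior from badly underestimating the null wherever there are enough data.

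The threshold $\sqrt n$ arises where there are no data (*vide* Section 4). The DP reserves probability of order $1/n$ for new rates, whereas the missing mass in the sense of Good (1953) can be nearly $\sqrt T/n$. The posterior may therefore explain a site with an unusual baseline as a pair of two different, familiar rates.

## 2 Modeling Framework

We observe independent pairs $Z_i=(X_i,Y_i)$, $i\le n$, generated by
$$
X_i\sim\mathrm{Poi}(\lambda_i),\quad Y_i\sim\mathrm{Poi}(\mu_i),\quad \lambda_i\sim P,\quad \gamma_i\sim\mathrm{Bern}(p).
$$
If $\gamma_i=0$ then $\mu_i=\lambda_i$, and otherwise $\mu_i$ is an independent draw from $P$. The means are per-allele rates multiplied by a common exposure $T=T_n\ge1$. Thus $P$ lives on $[0,T]$, and a fixed Gamma base measure for the per-allele rates becomes $P_0=\mathrm{Gam}(\alpha,\beta/T)$.

Under the prior $\Pi$, $P\sim\mathrm{DP}(M,P_0)$ and $p\sim\mathrm{Beta}(a_0,b_0)$ independently, with fixed hyperparameters. For fixed $\xi\in(0,1)$, the **DP rule** rejects at site $i$ when
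$$
\omega_i=\Pi(\lambda_i\ne\mu_i\mid Z_1,\dots,Z_n)>\xi .
$$

The true pair $(p,P)$ is nonrandom and may depend on $n$. We allow every law $P$ on $[l_0T,T]$. Here $l_0=0$ if $\alpha\le1$. If $\alpha>1$, the base density vanishes at the origin, and we fix any $l_0\in(0,1)$.

Let $k_\lambda$ be the Poisson mass function, and write $k_\lambda(z)=k_\lambda(x)k_\lambda(y)$ for $z=(x,y)$. Put
$$
f(x)=\int k_\lambda(x)\,dP,\quad g(z)=\int k_\lambda(z)\,dP,\quad h(z)=f(x)f(y),\quad m=(1-p)g+ph .
$$
Primes denote the same functions for another parameter $\theta'=(p',P')$.

A rejection with $\gamma_i=0$ costs $\rho=\xi/(1-\xi)$, and an acceptance with $\gamma_i=1$ costs $1$. Let $R$ be the expected total loss of a rule. The Bayes oracle rejects on $A^*=\{ph>\rho(1-p)g\}$, and its risk is
$$
R^*=n\sum_z\min\{ph(z),\rho(1-p)g(z)\}\le np .
$$
As in Bogdan et al. (2011), we consider sparse problems in which the oracle has nonvanishing power:
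$$
p\to0,\qquad np\to\infty,\qquad \liminf h(A^*)>0. \tag{A}
$$

A rule is **asymptotically Bayes optimal under sparsity (ABOS)** at exposure $T$ if $R\le(1+o(1))R^*+o(1)$ along every sequence $(p,P)$ satisfying (A). In particular, $R/R^*\to1$ whenever $R^*$ stays away from zero.

For nonatomic $P$, the events $\gamma_i=1$ and $\lambda_i\neq\mu_i$ agree almost surely. Our counterexamples use atoms for convenience. They can be made nonatomic, because $R$ and $R^*$ are weakly continuous in $P$ for each $n$.

## 3 Theoretical Properties: Bayes Optimality

Fix $\epsilon\in(0,1/2)$ throughout.

**Theorem 1.** *If $T\le n^{1/2-\epsilon}$, the DP rule is ABOS.*

Sections 3.1 and 3.2 develop tools that apply to any rule. Section 3.3 proves the theorem.

### 3.1 Poisson mixtures

Write $\ell=\log n$, $K=\sqrt T+\ell$ and $\bar R=1+R^*$. The letters $c,C$ denote positive constants, $L$ denotes a fixed power of $\ell$, and $\iota$ denotes a quantity that is $O(e^{-c\ell^2})$. All may change between occurrences, and all statements are for large $n$.

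Define
$$
d(x,\lambda)=|\sqrt x-\sqrt\lambda|,\qquad I(x,\lambda)=x\log(x/\lambda)-x+\lambda,\qquad v(x)=(1+x)^{-1/2}.
$$
Distances between rates and counts are measured by $d$. For $z=(x,y)$, put
$$
s=x+y,\quad \Delta=\frac{(x-y)^2}{2s},\quad z_s=(\lfloor s/2\rfloor,\lceil s/2\rceil),\quad B(z)=\binom sx2^{-s},\quad u(z)=v(s)B(z),
$$
with $\Delta=0$ if $s=0$. Every null mass function factors as $g(z)=g_+(s)B(z)$, where $g_+=\int k_{2\lambda}\,dP$.

Stirling's formula, Chernoff's bound and calculus give
$$
k_\lambda(x)\asymp v(x)e^{-I(x,\lambda)},\qquad \Pr{}_\lambda\{I(X,\lambda)>t\}\le2e^{-t}, \tag{1}
$$
$$
I(x,\lambda)\ge d(x,\lambda)^2,\qquad I(x,\lambda)\le2d(x,\lambda)^2\ \text{ if }x\le\lambda, \tag{2}
$$
$$
B(z_s)\asymp v(s),\qquad B(z)\lesssim v(s)e^{-\Delta},\qquad d(x,y)^2\le2\Delta. \tag{3}
$$
The identity $I(t,\mu)=I(t,y)+I(y,\mu)+(y-t)\log(\mu/y)$ gives
$$
I(t,\mu)\le I(t,y)+I(y,\mu)+4d(t,y)d(y,\mu)\qquad(t\le y). \tag{4}
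$$
If $\nu\ge\ell^6$ and $x,\lambda$ lie within distance $O(\ell)$ of $\nu$, a Taylor expansion in (1) gives
$$
k_\lambda(x)\asymp\nu^{-1/2}\exp\{-(x-\lambda)^2/(2\nu)\}. \tag{5}
$$

Let $W(x)=\{x,\dots,x+\lfloor\sqrt x/\ell^2\rfloor\}$ and $W(z)=W(x)\times W(y)$. Then $|W(x)|\gtrsim\ell^{-2}/v(x)$, and uniformly in $\lambda$,
$$
k_\lambda(x')=\{1+O(1/\ell)\}k_\lambda(x)+\iota\qquad(x'\in W(x)). \tag{6}
$$
Indeed, if $d(x,\lambda)>\ell$, both probabilities are $\iota$. Otherwise their ratio is a product of at most $\sqrt x/\ell^2$ factors $1+O(\ell/\sqrt x)$. By integration, (6) holds for every $f'$, and for every $m'$ on $W(z)$.

Call $[j^2,(j+1)^2)$ the $j$th *cell*. Let $q_j$ be its $P$-mass, and put $Q=\sum_jq_j^2\ge1/K$.

**Lemma 1.** *Under (A), $npQ\lesssim R^*$, $np\lesssim KR^*$ and $T\gtrsim\log(1/p)$.*

*Proof.* For $\lambda\le\mu$ and any set $A$, the Cauchy–Schwarz inequality gives
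$$
\sum_{z\in A}k_\lambda(x)k_\mu(y)\le e^{2d(\lambda,\mu)^2}\Big\{\sum_{z\in A}k_\mu(z)\Big\}^{1/2}.
$$
Integrate over pairs in a common cell and use $e^2\sqrt t\le(1+e^4t)/2$. This gives $h(A^c)\ge Q/4-e^4g(A)/2$, and hence the first two claims.

Integrating over all pairs, with the symmetric bound when $\lambda>\mu$, gives $h(A^*)\le2e^{2T}g(A^*)^{1/2}\lesssim e^{2T}\sqrt p$. This proves the last claim. ∎

### 3.2 Where the null need not be learned

In this subsection, assume (A) and let $\tau\ge1/n$ satisfy
$$
(n\tau K)^2\le n^{1-c}. \tag{7}
$$
Call $\theta'$ *accurate* if $p'\le\bar p:=C(p+\tau)$ and, for $x,s\le n^3$,
$$
|f'(x)-f(x)|\le \frac{Cf(x)}\ell+\tau v(x),\qquad |m'(z_s)-m(z_s)|\le\frac{Cm(z_s)}\ell+\tau v(s)^2. \tag{8}
$$
The box $\mathcal X=\{x,y\le K^2\}$ has $m$-mass $1-\iota$. The part of it where (8) is too coarse is
$$
\mathcal B=\{z\in\mathcal X:\ f(x)<\ell\tau v(x),\ \text{ or }f(y)<\ell\tau v(y),\ \text{ or }m(z)\le\ell\tau u(z)\}.
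$$

**Lemma 2.** *For some $c>0$, $np\{h(\mathcal B)+\tau K\}\le n^{-c}\bar R$.*

*Proof.* The first two conditions in $\mathcal B$ account for $h$-mass $O(\ell\tau K)$. By Lemma 1 and (7), $np\ell\tau K\lesssim\bar R\ell\tau K^2\le n^{-c}\bar R$.

Consider now the points with $m\le\ell\tau u$. By symmetry take $x\le y$. By (3), those with $d(x,y)>\ell$ contribute $\iota$, so assume $d(x,y)\le\ell$. Fix a small $\eta>0$ and put
$$
q_*=n^{-\eta}\{\bar R/(npK)\}^{1/2}\gtrsim n^{-\eta}/K .
$$
We set aside two classes of points.

- Points with $f(x)<q_*v(x)$ or $f(y)<q_*v(y)$ have $h$-mass $O(\ell q_*)$, since $v$ sums to $O(\ell)$ over any ball of radius $\ell$.
- Consider points where more than half of the integral $f(y)$ comes from rates with $I(y,\mu)>\eta\ell$. Their $h$-mass is at most twice the probability, under the alternative, of $\{d(X,Y)\le\ell,\ I(Y,\mu)>\eta\ell\}$. Up to $\iota$, this event forces $d(\lambda,\mu)\le3\ell$, so by (1) its probability is $O(\ell Qn^{-\eta})+\iota$.

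By Lemma 1, each class contributes $O(\ell n^{-\eta}\bar R)$ to $np\,h(\mathcal B)$. We show that no other point exists.

At such a point,
$$
\frac{n^{-2\eta}v(s)^2}{nK}\le ph(z)\le\ell\tau u(z)\lesssim\ell\tau v(s)^2e^{-\Delta}.
$$
Thus $e^\Delta\lesssim n^{2\eta}\ell\,n\tau K$, and in particular $\Delta\le\ell$.

On the other hand, the rates with $I(y,\mu)\le\eta\ell$ have $P$-mass at least $cf(y)/v(y)\ge cq_*$. With $t=(y-x)/s$, we have $I(s,2y)=s\{t-\log(1+t)\}\le\Delta$. So (2) and (4) give $I(s,2\mu)\le\Delta+C\sqrt\eta\,\ell$ for these rates. Therefore
$$
q_*v(s)e^{-\Delta}n^{-C\sqrt\eta}\lesssim g_+(s)\lesssim\ell\tau v(s).
$$
Together, the two bounds imply $n^{1-C\sqrt\eta}\lesssim(\ell\,n\tau K)^2$. For small $\eta$, this contradicts (7). ∎

**Lemma 3.** *There is a nonrandom set $\mathcal G\subset\mathcal X\setminus\mathcal B$ with $n\,m((\mathcal G\cup\mathcal B)^c)=o(\bar R)$ such that, uniformly over $z\in\mathcal G$ and accurate $\theta'$,*
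$$
h'=(1+o(1))h,\qquad g'=g+o(m),\qquad m(z_s)B(z)/B(z_s)=g(z)+o(m(z)).
$$
*In particular, $np\,h(\mathcal G^c)=o(\bar R)$ and $h(\mathcal G^c)\to0$.*

*Proof.* For $b\in\{1,\ell\}$ and $s\le2K^2$, put $\phi_b(s)=\int e^{-d(s/2,\lambda)/b}\,dP+b/K$. Summing over cells and using Young's convolution inequality,
$$
\sum_sv(s)\phi_1(s)^2\lesssim Q,\qquad\sum_sv(s)\phi_\ell(s)\lesssim\ell. \tag{9}
$$
For accurate $\theta'$ and $j^2\le n^3$, (1), (2) and (8) give
$$
q_j'\lesssim f'(j^2)/v(j^2)\lesssim\int e^{-d(j^2,\lambda)^2}dP+\tau .
$$
Since $\tau\le1/K$ and the more distant cells contribute $\iota$, it follows that
$$
\int e^{-d(s/2,\lambda)/b}\,dP'\lesssim\phi_b(s). \tag{10}
$$

We next show that the alternative contributes little at $z_s=(x,y)$. Split $h'(z_s)=\iint k_\lambda(x)k_\mu(y)\,dP'dP'$ according to whether both $d(x,\lambda)$ and $d(y,\mu)$ are at most $r$.

If they are, and $\lambda\le\mu$, then $k_\lambda(x)\lesssim e^{2(r+1)^2}k_\mu(x)$. This follows from monotonicity if $\mu\le x$, and from (1)–(2) otherwise. The case $\mu\le\lambda$ is symmetric. On the remaining pairs, use (1), (2) and (10). We obtain
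$$
h'(z_s)\lesssim e^{2(r+1)^2}g'(z_s)+e^{-r^2/2}v(s)^2\phi_1(s)^2 .
$$
Let $r\to\infty$ slowly. Then, for some $\delta\to0$,
$$
|m'(z_s)-g'(z_s)|\le\delta g'(z_s)+\{\tau+\delta p\phi_1(s)^2\}v(s)^2 .
$$
This also holds for the true parameter. Combining these bounds with (8) and multiplying by $B(z)/B(z_s)$ gives, on $\mathcal X$,
$$
|g'-g|\le o(g)+C(\tau+\delta p\phi_1^2)u,
$$
and the same bound for $|m(z_s)B(z)/B(z_s)-g(z)|$.

Take $\mathcal G=\{z\in\mathcal X\setminus\mathcal B:m>\sqrt\delta\,p\phi_1^2u\}$. On $\mathcal G$ the last bound is $o(m)$, and (8) gives the claim for $h'$. By (9) and Lemma 1, the points removed from $\mathcal X\setminus\mathcal B$ have $m$-mass $O(\sqrt\delta\,R^*/n)$. The final sentence follows from Lemma 2. ∎

To estimate $p$, we use the decreasing function $\Psi(t)=\sum_zmh/(g+th)$, which satisfies $\Psi(p)\le1$. With $t_0=p/(1-p)$,
$$
\Psi(t)=(1-p)\Big\{1+(t_0-t)\sum_z\frac{h^2}{g+th}\Big\},\qquad\sum_z\frac{h^2}{g+th}\ge\frac{h(A^*)}{t+t_0/\rho}.
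$$
Hence, for each fixed small $\zeta>0$,
$$
\Psi((1-\zeta)p)\ge1+c\zeta,\qquad\Psi((1+\zeta)p)\le1-c\zeta. \tag{11}
$$
Put $t_1=(1-\zeta)p$. Restricting the sum $\Psi(t_1)$ to $\mathcal G$ changes it by at most $2h(\mathcal G^c)=o(1)$. Chernoff's bound for the $[0,1]$-valued variables $1_{\mathcal G}t_1h/(g+t_1h)$ then shows that, with probability at least $1-e^{-c_\zeta np}$,
$$
\sum_{i<n}\Big(\frac{1_{\mathcal G}h}{g+t_1h}\Big)(Z_i)\ge(1+c\zeta/2)n. \tag{12}
$$

For a rule that treats the sites symmetrically, $R=nE\sum_z\Lambda(z)$. Here $\Lambda(z)=\rho(1-p)g(z)$ if site $n$ is rejected when $Z_n=z$, and $\Lambda(z)=ph(z)$ otherwise.

**Lemma 4.** *Let $0\le p_-\le p\le p_+$ be functions of $Z_1,\dots,Z_{n-1}$ with $Ep_+=(1+o(1))p$ and $np\Pr\{p_-<(1-\zeta)p\}\to0$ for every $\zeta>0$. Suppose that with probability $1-\iota$, uniformly on $\mathcal G$, rejection implies $p_+h\ge(\rho-o(1))g$ and acceptance implies $p_-h\le(\rho+o(1))g$. Then*
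$$
nE\sum_{z\in\mathcal G}\Lambda(z)\le(1+o(1))R^*+o(1).
$$

*Proof.* The two implications give
$$
\Lambda\le\frac{1+o(1)}{1-\zeta}\,\frac{p_+}p\min\{ph,\rho(1-p)g\}+ph\,1\{p_-<(1-\zeta)p\}.
$$
Sum, take expectations, and let $\zeta\downarrow0$. ∎

### 3.3 The Dirichlet process posterior

Write $H^2(m',m)=\sum_z(\sqrt{m'}-\sqrt m)^2$. The next lemma applies the moment-matching method of Ghosal and van der Vaart (2001) cell by cell. It holds with either $n$ or $n-1$ observations.

**Lemma 5.** *Assume (A) and $T\le n^2$, and let $P$ charge at most $K_0\le\sqrt n$ cells. With probability $1-\iota$, the posterior gives mass $1-\iota$ to parameters with $H^2(m',m)\le LK_0/n$. These satisfy (8) and $p'\le C(p+\tau)$ with $\tau=LK_0/n$, for a larger $L$.*

*Proof.* For a compactly supported signed measure $\sigma$,
$$
\sum_x\frac{\{\int k_\lambda(x)\,d\sigma\}^2}{k_\nu(x)}=\sum_{r\ge0}\frac{\{\int(\lambda-\nu)^r\,d\sigma\}^2}{r!\,\nu^r}.
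$$
On cell $j$, take $\nu=(j+1)^2$, so that $(\lambda-\nu)^2\le4\nu$. By Carathéodory's theorem, we can replace $P'$ on each cell by $O(\ell^2)$ atoms with the same moments up to order $\lceil\ell^2\rceil$. By the identity, this changes $f'$, $g'_+$, and hence $m'$, by $\iota$ in total variation.

Let $\mathcal X_0$ consist of the pairs whose coordinates lie within distance $\ell$ of charged cells. It contains all the data with probability $1-\iota$. Up to $\iota$, only $O(\ell K_0)$ cells affect $m'$ on $\mathcal X_0$. Round their atoms and weights, and $p'$, to multiples of $e^{-\ell^2}$. This splits the parameter space into at most $e^{LK_0}$ classes, within each of which $m'$ varies by $\iota$ on $\mathcal X_0$.

If a class contains a point with $H^2>t$, its upper envelope $m^U$ satisfies $\sum_{\mathcal X_0}\sqrt{m\,m^U}\le1-t/2+\iota$. By Markov's inequality and a union bound, the likelihood ratio is at most $e^{-nt/2}$ throughout $\{H^2>t\}$, except with probability $Ce^{LK_0-nt/4}+\iota$.

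For the denominator of the posterior, discretize $P$ in the same way and attach to its rounded atoms disjoint intervals of length $e^{-\ell^2}$. The DP masses of these intervals and of their complement are normalized independent Gamma variables, with shapes in $[e^{-C\ell^2},M]$. Each such Gamma variable falls in any prescribed subinterval of $[0,2]$ of length $e^{-\ell^2}$ with probability at least $e^{-C\ell^2}$. Hence $\Pi(\|m'-m\|_1\le\iota)\ge e^{-LK_0}$.

The average law of the data over this set is within $\iota$ of the true law. So the denominator is at least $e^{-LK_0}/2$ with probability $1-\iota$. Taking $t=LK_0/n$ with a larger $L$ proves contraction.

Marginalization decreases $H$, so some $x'\in W(x)$ has $(\sqrt{f'(x')}-\sqrt{f(x')})^2\le H^2/|W(x)|$. Now use $|a-b|\le b/\ell+2\ell(\sqrt a-\sqrt b)^2$ and (6). This proves the first half of (8), and the same argument on $W(z_s)$ proves the second.

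Finally, $h'(A^*)\ge h(A^*)-o(1)\ge c$, so
$$
cp'\le m'(A^*)\le2m(A^*)+2H^2\lesssim p+H^2 .\qquad∎
$$

Let $\hat E$ denote posterior expectation given $Z_1,\dots,Z_{n-1}$. Local control of the posterior comes from the following inequality.

**Lemma 6.** *Let $w\sim\mathrm{Beta}(1,M)$ and $\nu\sim P_0$ be independent. For all data,*
$$
\hat E\,E_{w,\nu}\prod_{i<n}\Big\{(1-w)^2+(1-p')w\frac{k_\nu(Z_i)}{m'(Z_i)}\Big\}\le1 .
$$

*Proof.* Replacing $P'$ by $(1-w)P'+w\delta_\nu$ preserves the DP prior (Sethuraman, 1994), and hence the marginal likelihood. The new mass function is at least $(1-w)^2m'+(1-p')wk_\nu$. Substitute this bound and divide by the marginal likelihood. ∎

For the rest of this subsection, assume (A) and $T\le n^{1/2-\epsilon}$. Then $K\lesssim n^{1/4-\epsilon/2}$, so the value $\tau=LK/n$ from Lemma 5 satisfies (7). We use a leave-one-out representation, as in S. Datta (1991). Put
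$$
\hat p=\hat Ep',\quad p_+=\max(p,\hat p),\quad\hat a=\hat E[p'h'],\quad\hat g=\hat E[(1-p')g'],\quad\hat m=\hat a+\hat g .
$$
When $Z_n=z$, the posterior probability of $\gamma_n=1$ is $\bar\omega(z)=\hat a(z)/\hat m(z)$. Two draws from $P'$ may coincide, but such ties contribute at most $g'$ to $h'$. Hence
$$
\bar\omega-\hat E[p'g']/\hat m\le\omega_n\le\bar\omega .
$$
Note that $\hat p\gtrsim1/n$ always, and $h\ge n^{-C}$ on $\mathcal G$. Lemmas 3 and 5 therefore give, with probability $1-\iota$ and uniformly on $\mathcal G$,
$$
\hat a=(1+o(1))\hat ph,\qquad\hat g=g+o(m),\qquad\omega_n=\bar\omega+o(1). \tag{13}
$$
The main difficulty is to exclude false discoveries on $\mathcal B$.

**Lemma 7.** *With probability $1-\iota$, $\ n\sum_{\mathcal B}m\bar\omega\le n^{-c}\bar R\,p_+/p$.*

*Proof.* Work on the event of Lemma 5. By (8) and Lemma 2,
$$
n\hat a(\mathcal B)\lesssim n\hat p\{h(\mathcal B)+\tau K\}+\iota\le n^{-c}\bar R\,p_+/p. \tag{14}
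$$

Suppose first that $p>n^{-1/2}$. Points with $\hat m\ge m/4$ are covered by (14). The others contribute at most $4nH^2(\hat m,m)\le LK$, while $\bar R\gtrsim n^{1/2}/K\gtrsim n^\epsilon K$. This proves the lemma in that case.

Now let $p\le n^{-1/2}$. By Lemma 1,
$$
T\gtrsim\ell,\qquad\bar p\lesssim n^{-1/2},\qquad\bar p\le LK\bar R/n. \tag{15}
$$
By Lemma 2, it suffices to bound $n\sum_{\mathcal B}g\min(1,\hat a/\hat g)$, and by symmetry we take $x\le y$.

For $0<\sigma\le1$, use $f'(x)\lesssim v(x)$ and split the integral $f'(y)$ at $I(y,\mu)=\sigma\ell$. By (1), (2) and (4), with $d=d(x,y)$,
$$
h'(z)\lesssim v(x)v(y)n^{-\sigma}+n^\sigma e^{2d^2+4d\sqrt\ell}g'(z). \tag{16}
$$

*Frequent totals.* Suppose $g_+(s)\ge\ell^8v(s)/n$. Put $J=\lceil ng_+(s)/(\ell^5v(s))\rceil$, so that $\ell^3\le J=o(n)$. By (6), the expected number of observations in $W(z_s)$ is at least $c\ell J$. With probability $1-\iota$, every such window therefore contains at least $J$ of $Z_1,\dots,Z_{n-1}$.

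In Lemma 6, restrict to $w\in[J/n,2J/n]$ and $\nu\in[s/2+1,s/2+2]$. This event has probability at least $n^{-C}$. On it, $k_\nu\gtrsim v(s)^2$ throughout $W(z_s)$, and $(1-w)^{2n}\ge e^{-8J}$.

If $p'\le1/2$ and $m'(z_s)\le c_0v(s)^2J/n$ for a small constant $c_0$, then by (6) at least $J$ factors in the product exceed $e^9$. The product then exceeds $e^J$, so these parameters have posterior mass at most $n^Ce^{-J}=\iota$.

For accurate $\theta'$, (16) with $\sigma=1/2$ gives $m'(z_s)\le n^{o(1)}g'(z_s)+Cv(s)^2/n$. Since $J\ge\ell^3$, it follows that $\hat g(z_s)\ge n^{-o(1)}g(z_s)$. Both $\hat g$ and $g$ are proportional to $B$ on $\{x+y=s\}$, so the same bound holds at every point with this total. These points are covered by (14).

*Rare totals.* The remaining points satisfy $ng\le\ell^8u$. Totals with $g_+(s)<n^{-5}$ contribute $O(n^{-3})$. The others lie within distance $O(\sqrt\ell)$ of $[2l_0T,2T]$. Thus $s\lesssim T$, and also $s+1\gtrsim T/\ell$ if $l_0>0$. The negative binomial formula gives
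$$
\int k_{2\lambda}(s)\,dP_0\gtrsim\frac1T\Big(\frac{s+1}T\Big)^{\alpha-1}\ge\frac1{LK^2}.
$$
Given the latent variables, $P'$ is independent of $p'$ and has mean at least $MP_0/(M+2n)$. Hence
$$
\hat g(z)\ge B(z)/(LnK^2). \tag{17}
$$
It remains to show that $\sum u\min(1,\hat a/\hat g)\le n^{-c}\bar R$ over these points. By (17), additive errors $\iota$ in $\hat a$ can be ignored.

There are at most $L$ points with $s<2\ell^6$. Fix a small $\eta>0$. Those with $\Delta>\eta\ell$ contribute at most $Ln^{-\eta}$. For the rest, (16) with $\sigma=3/4$, together with (15) and (17), gives
$$
u\hat a/\hat g\le L\bar p\,\big(n^{1/4}K^2+n^{3/4+C\sqrt\eta}\big)\le L\bar R\,n^{-\epsilon/2+C\sqrt\eta},
$$
which suffices.

For $s\ge2\ell^6$ we may assume $d(x,y)\le\ell$, since otherwise $u=\iota$. Apply (5) with $\nu=s/2$ and the inequality $(a+b)^2\le3a^2+\frac32b^2$. For $d(\lambda,s/2)\le2\ell$, this gives
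$$
\max\{k_\lambda(x),k_\lambda(y)\}^4\lesssim v(s)^2e^{3\Delta}k_\lambda(z).
$$
These rates have $P'$-mass $O(\phi_\ell(s))$ by (10), and the others contribute $\iota$ to $f'(x)$ and $f'(y)$. Hölder's inequality for each of these two integrals, followed by Jensen's inequality for $\hat E$, gives
$$
\hat a(z)\lesssim\bar p\,v(s)e^{3\Delta/2}\phi_\ell(s)^{3/2}\hat g(z)^{1/2}+\iota .
$$
Use $\min(1,t)\le\sqrt t$, (17) and (3). The factors involving $\Delta$ cancel, leaving
$$
u\min(1,\hat a/\hat g)\le L\bar p^{1/2}(nK^2)^{1/4}v(s)^{9/4}\phi_\ell(s)^{3/4}+\iota .
$$
Each total has $O(\ell/v(s))$ such points. By Hölder's inequality and (9),
$$
\sum_sv^{5/4}\phi_\ell^{3/4}\le\Big(\sum_sv\phi_\ell\Big)^{3/4}\Big(\sum_sv^2\Big)^{1/4}\le L .
$$
By (15), the whole sum is at most $L\bar R^{1/2}Kn^{-1/4}\le n^{-c}\bar R$. ∎

*Proof of Theorem 1.* We verify the hypotheses of Lemma 4.

*Lower bound on $\hat p$.* Given $P'$, the log likelihood of the odds $t=p'/(1-p')$ has derivative
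$$
\sum_{i<n}\Big(\frac{h'}{g'+th'}\Big)(Z_i)-\frac{n-1}{1+t}.
$$
Suppose that (12) holds and that $g',h'$ satisfy the conclusions of Lemma 3. The sum is decreasing in $t$, so the derivative is at least $c\zeta n$ on $(0,(1-\zeta)p]$.

The prior density of $t$ is of order $t^{a_0-1}$ near zero. Comparison with the interval $[(1-2\zeta)p,(1-\zeta)p]$ shows that $\{t\le(1-3\zeta)p\}$ has conditional posterior mass at most $C_\zeta e^{-c\zeta^2np}=o(1)$. By Lemma 5,
$$
\Pr\{\hat p<(1-4\zeta)p\}\le e^{-c_\zeta np}+\iota. \tag{18}
$$
In particular, $Ep_+\le E\hat p+o(p)$.

*Upper bound on $\hat p$.* Let $\hat p_n$ be the posterior mean given all $n$ observations. By conjugacy,
$$
(a_0+b_0+n)\hat p_n=a_0+\sum_i\Pi(\gamma_i=1\mid Z_1,\dots,Z_n).
$$
Take expectations. By symmetry, (13) and Lemmas 3 and 7,
$$
E\hat p_n\le a_0/n+E\sum_zm\bar\omega\le E[p_+\Psi(p_+)]+o(Ep_+).
$$
When $Z_n=z$, we have $\hat p_n=\hat E[p'm'(z)]/\hat m(z)$. On the event of Lemma 5, therefore,
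$$
\hat p-E[\hat p_n\mid Z_1,\dots,Z_{n-1}]=\sum_z(\hat m-m)\frac{\hat E[p'm']}{\hat m}\le\bar p\,\|\hat m-m\|_1+\iota\lesssim(p+\tau)\sqrt\tau .
$$
This is $o(p)$, because $\tau^{3/2}=o(1/n)$. Combining these bounds gives $E[p_+\{1-\Psi(p_+)\}]=o(Ep_+)$.

The integrand is nonnegative. By (11), it is at least $c\zeta p_+$ when $p_+\ge(1+\zeta)p$. Hence $Ep_+=(1+o(1))p$.

*The risk.* Put $p_-=\min(p,\hat p)$ if $\hat p\ge p/2$, and $p_-=0$ otherwise. By (13) and (18), Lemma 4 applies. Outside $\mathcal G$, missed signals cost at most $np\,h(\mathcal G^c)=o(\bar R)$. Rejection requires $\bar\omega>\xi$, so false discoveries there cost at most $(\rho/\xi)\,nE\sum_{\mathcal G^c}m\bar\omega$. This is $o(\bar R)$ by Lemmas 3 and 7. ∎

### 3.4 A rule based on local frequencies

Let $\tilde f(x)$ be the empirical mass function of the $X_i$, averaged over $W(x)$. Let $\tilde m(s)$ be that of the $Z_i$, averaged over $W(z_s)$. With $\tau=\ell^8/n$, define
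$$
h^\circ(z)=\{\tilde f(x)-\tau v(x)\}_+\{\tilde f(y)-\tau v(y)\}_+,\qquad g^\circ(z)=\{\tilde m(s)+\tau v(s)^2\}\frac{B(z)}{B(z_s)},
$$
$$
p^\circ=\sup\Big\{t\in(0,1]:\sum_{i\le n}\Big(\frac{h^\circ}{g^\circ+th^\circ}\Big)(Z_i)\ge n\Big\},\qquad\sup\emptyset=0 .
$$
Reject at site $i$ if $p^\circ h^\circ(Z_i)>\rho g^\circ(Z_i)$. The rule uses no knowledge of $T$, $p$ or $P$.

**Theorem 2.** *If $T\le n^{1-\epsilon}$, this rule is ABOS.*

*Proof.* Condition (7) holds. By Bernstein's inequality, a binomial count with mean $b$ lies within $b/\ell+C\ell^3$ of $b$ with probability $1-\iota$. Together with (6), this shows that $\tilde f$ and $\tilde m$ satisfy (8) on an event $\Omega$ of probability $1-\iota$. We can take $\Omega$ to depend only on $Z_1,\dots,Z_{n-1}$, and to require that these lie in $\mathcal X$.

On $\Omega$ we have $h^\circ\le(1+o(1))h$ and $g^\circ\ge(1-o(1))g$ throughout $\mathcal X$. On $\mathcal G$, Lemma 3 also gives $h^\circ=(1+o(1))h$ and $g^\circ=g+o(m)$.

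On $\Omega$, let $p_-$ and $p_+$ be the minimum and maximum among $p$ and the values of $p^\circ$ as $Z_n$ ranges over $\mathcal X$. Elsewhere, set $p_\pm=p$. Then (12) implies $p_-\ge(1-\zeta)p$. If $p_+>t\ge(1+\zeta)p$, then
$$
\sum_{i<n}\Big(\frac{th}{g+th}\Big)(Z_i)\ge(1-o(1))(nt-1).
$$
By (11) and Chernoff's bound, this has probability at most $e^{-c_\zeta nt}$. Integrating over $t$ gives $Ep_+=(1+o(1))p$, so Lemma 4 applies.

On $\Omega$, rejection anywhere in $\mathcal X$ implies $\rho g\le2p_+h$. So $\Lambda\le2p_+h$ on $\mathcal X\setminus\mathcal G$, and the risk outside $\mathcal G$ is $o(\bar R)$. ∎

## 4 Theoretical Properties: Sharpness

Both lower bounds use the same geometry. For $J\le c\sqrt T/\ell^2$, choose centers $\nu_0,\dots,\nu_J$ in the middle third of $[l_0T,T]$, at mutual distance at least $\ell^2$. *Block $j$* is the ball of radius $3\ell$ around $\nu_j$. For $D\asymp\sqrt\ell$, put
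$$
\nu_j^\pm=\nu_j\pm D\sqrt{\nu_j/2},\qquad U=\frac{y-x}{\sqrt{2\nu_j}},\qquad V=\frac{x+y-2\nu_j}{\sqrt{2\nu_j}} .
$$
By (5), within block $j$ the mass function of $(X,Y)$ is comparable to $T^{-1}$ times a standard normal density in $(U,V)$. Its center is $(0,0)$ for the rates $(\nu_j,\nu_j)$, is $(0,\pm D)$ for $(\nu_j^\pm,\nu_j^\pm)$, and is $(D,0)$ for $(\nu_j^-,\nu_j^+)$.

### 4.1 Failure of the Dirichlet process rule

**Theorem 3.** *If $n^{1/2+\epsilon}\le T\le n^2$, there is a sequence satisfying (A) for which $R^*\asymp\log n$, while the DP rule has $R\ge n^{\epsilon/8}$.*

*Proof.* *Step 1: construction.* Take $J=\lfloor n^{1/4+\epsilon/4}\rfloor$, $D=\sqrt{2\ell}$ and $p=J/n$. We choose $P$ at random and bound the average risk.

Put mass $b=\sqrt{\ell/J}$ at $\nu_0$. In each block $j\ge1$, put mass $1/n$ at $\nu_j$, and split a further mass $(1-b)/J-1/n$ between two rates $\vartheta_j^-,\vartheta_j^+$ in proportions $w_j,1-w_j$. Here $w_j$ is uniform on $[0,1]$, and $\vartheta_j^\pm$ is drawn from $P_0$ conditioned on the unit ball $\Theta_j^\pm$ around $\nu_j^\pm$. All choices are independent.

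Rejecting when the two counts lie in different blocks has risk at most $np(b^2+1/J)+\iota=O(\ell)$. With Lemma 1, this proves (A) and $R^*\asymp\ell$ for every realization of $P$.

Let $\Pr_j$ be the joint law of $P$ and the data, given that site $n$ is null with rate $\nu_j$. The average number of false discoveries is $(1-p)\sum_{j\ge1}\Pr_j(\omega_n>\xi)$. Put $\eta=\epsilon/10$ and $\pi_n=n^{-(1/2+\eta)^2}$. Since $J\pi_n\gtrsim n^{\epsilon/7}$, it suffices to show that, uniformly in $j$,
$$
\Pr{}_j(\omega_n>\xi)\ge n^{-o(1)}\pi_n. \tag{19}
$$
Events of probability $\iota$ still have probability $\iota$ under $\Pr_j$. Fix $j$ and drop it from the notation.

With probability at least $e^{-4}$, no other site has rate $\nu$, and no site with $\gamma_i=1$ has a rate in this block. Condition on this event, on the set of sites with rates in the block, and on the data at all other sites. This does not change the law of $(w,\vartheta^\pm)$.

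With probability $1-\iota$, the block has $N\asymp n/J$ sites, including site $n$. The data $\mathbf z$ at the other $N-1$ of them have mass function
$$
G(\mathbf z)=E\prod_i\{wk_{\vartheta^-}(z_i)+(1-w)k_{\vartheta^+}(z_i)\},
$$
and $z=Z_n$ is independent with mass function $k_\nu(z)$.

*Step 2: reduction to one block.* Integrate out $p'$ and $P'$. A *configuration* consists of indicators $\gamma$ with sum $r$, a partition of the $n+r$ draws from $P'$ into clusters, and a rate $\vartheta_c$ for each cluster. Its prior weight is (Antoniak, 1974)
$$
c_r\prod_{\text{clusters }c}M(n_c-1)!\,P_0(d\vartheta_c),\qquad\frac{c_{r+1}}{c_r}=\frac{a_0+r}{(b_0+n-r-1)(M+n+r)},
$$
where $n_c$ is the cluster size. With probability $1-\iota$, the posterior gives mass $1-\iota$ to configurations with the following two properties.

- Every rate lies in the block containing its count. Indeed, all counts are of order $T$, so two fresh draws from $P_0$ give each leave-one-out predictive probability a lower bound $n^{-C}$. A rate at distance more than $\ell$ from its count has likelihood $\iota$.
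- We have $r\le LJ$. This follows from Lemma 5 with $K_0=3J+1$, since $p'\sim\mathrm{Beta}(a_0+r,b_0+n-r)$ given the configuration.

Such a configuration splits into parts inside and outside our block. With probability $1-\iota$, at least $J/2$ sites have their counts in different blocks, and these force $\gamma_i=1$ outside. Thus each inside site with $\gamma_i=1$ multiplies $c_r$ by a factor between $\kappa_-=cJ/n^2$ and $\kappa_+=LJ/n^2$.

Give an inside configuration with $r$ nonzero indicators the weight $\kappa_+^r\prod_cM(n_c-1)!P_0(d\vartheta_c)$, with rates restricted to the block. Let $\mathcal W_0(\mathbf z,z)$ be the integral of the likelihood over those with $\lambda_n=\mu_n$.

Define $\mathcal W_1$ in the same way with $\kappa_-$, using only configurations in which site $n$ alone has $\gamma_i=1$ and there are two clusters, with rates $\lambda_n\in\Theta^-$ and $\mu_n\in\Theta^+$. Comparing the two for each outside configuration gives
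$$
1-\omega_n\le\mathcal W_0/\mathcal W_1+\iota. \tag{20}
$$

*Step 3: a lower bound for $\mathcal W_1$.* Let $S=\{|U-(1/2+\eta)D|\le1,\ |V|\le1\}$. Uniformly for $z\in S$ and $\vartheta^\pm\in\Theta^\pm$,
$$
k_\nu(z)=n^{o(1)}\pi_n/T,\qquad k_{\vartheta^-}(x)k_{\vartheta^+}(y)=n^{2\eta+o(1)}k_\nu(z).
$$
Assigning $i$ specified sites to the first cluster and the rest to the second has combinatorial weight
$$
i!\,(N-1-i)!=N!\int_0^1w^i(1-w)^{N-1-i}\,dw .
$$
Sum over assignments and use $P_0(\Theta^\pm)\asymp T^{-1/2}$ and $NJ\asymp n$. For $z\in S$, this gives
$$
\mathcal W_1\ge n^{2\eta-o(1)}\frac{(N-1)!}{nT}\,G(\mathbf z)k_\nu(z). \tag{21}
$$

*Step 4: an upper bound for $\mathcal W_0$.* Let $\mathcal T$ be the set of $\mathbf z$ such that no site has $|V|\le1$, and each of $\nu^-$ and $\nu^+$ has at least $N/4$ of the $x_i$ within distance $4$. The first condition fails with probability at most $Nn^{-1+o(1)}\to0$. The second holds with probability tending to one when $w\in[1/3,2/3]$. So $G(\mathcal T)\ge1/4$.

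The sum of $\prod_c(n_c-1)!$ over partitions of $N'$ objects into $k$ clusters is an unsigned Stirling number, at most $(N'-1)!(1+\log N')^{k-1}$. The block has $P_0$-mass $O(\ell/\sqrt T)$, and
$$
\sum_r\binom Nr\kappa_+^r(N+r-1)!\le(N-1)!\,e^{2N^2\kappa_+}\lesssim(N-1)! .
$$
So inside configurations with $k$ clusters have total weight at most $(N-1)!(L/\sqrt T)^k$. We bound their contributions to $\sum_{\mathcal T\times S}\mathcal W_0$ in three cases.

- Suppose one of $\nu^\pm$ has no cluster rate within distance $6$. Each $x_i$ falls within distance $4$ of it with probability at most $2e^{-4}$, so $\mathcal T$ has probability at most $e^{-cN}$.
- Suppose there are exactly two clusters, one within distance $6$ of each of $\nu^\pm$. Since $\lambda_n=\mu_n$, the set $S$ has probability at most $n^{-1+o(1)}\pi_n$.
- Suppose there are at least three clusters. Given the total at site $n$, its split is binomial, so $S$ has conditional probability at most $n^{o(1)}\pi_n$ by (3). Moreover, site $n$ must be the only site with $|V|\le1$. The weight on all configurations with at least three clusters is exchangeable in the $N$ sites, so this last event receives at most a fraction $1/N$ of it.

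Since $N\sqrt T\gtrsim n$,
$$
\sum_{\mathcal T\times S}\mathcal W_0\le n^{o(1)}\pi_n(N-1)!\Big(\frac1{nT}+\frac1{NT^{3/2}}\Big)\le n^{o(1)}\pi_n\frac{(N-1)!}{nT}.
$$

By (21), the expectation of $1_{\mathcal T\times S}\mathcal W_0/\mathcal W_1$ is at most $n^{-2\eta+o(1)}\pi_n$. The set $\mathcal T\times S$ itself has probability at least $n^{-o(1)}\pi_n$. By Markov's inequality, $\mathcal W_0/\mathcal W_1\le n^{-\eta}$ on all but a vanishing fraction of it. Now (20) proves (19), and some realization of $P$ has risk at least the average. ∎

### 4.2 Failure of every rule

**Theorem 4.** *If $T\ge n^{1+\epsilon}$, then for every sequence of rules there is a sequence satisfying (A) with $R^*\asymp\log n$ and $\liminf R/R^*>1$. This holds even if $p$ is known.*

*Proof.* Take $\eta=\epsilon/4$, $J=\lfloor n^{1/2+\eta}\rfloor$, $D^2=(1+\eta)\ell$ and $p=J\ell/n$. For $\sigma\in\{0,1\}^J$, let $P_\sigma$ put mass $\sigma_j/n$ at $\nu_j$ and mass $(1/J-\sigma_j/n)/2$ at each of $\nu_j^\pm$, for $1\le j\le J$. As before, (A) holds and $R^*\asymp np/J=\ell$.

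In block $j$, the set $S_j=\{|U-D|\le1,\ |V|\le1\}$ has order $T$ points. On it,
$$
ph\asymp\frac\ell{nJT},\qquad g=\frac{n^{-\eta+o(1)}+\sigma_jn^{\eta/2+o(1)}}{nJT}.
$$
So the oracle rejects on $S_j$ if $\sigma_j=0$ and accepts if $\sigma_j=1$. In both cases $|ph-\rho(1-p)g|\gtrsim\ell/(nJT)$ there.

For any rule,
$$
R-R^*=\sum_{i,z}|ph(z)-\rho(1-p)g(z)|\,e_i(z),
$$
where $e_i(z)$ is the probability of disagreeing with the oracle at site $i$, given $Z_i=z$.

We finish with Assouad's argument. Flipping $\sigma_j$ changes $m$ by at most $2/n$ in total variation. The two laws of the other $n-1$ observations can therefore be coupled to agree with probability at least $e^{-3}$. Hence $e_i(z)$ averages at least $e^{-3}/2$ over $\sigma$, for each $z\in S_j$. Summing over $i$, $j$ and $z\in S_j$ shows that the average excess risk is at least $c\ell$. ∎

## 5 Comparison with the Exact Test

Datta, Banerjee and Dunson compare their rule numerically with the exact conditional test for two Poisson rates, followed by the Benjamini–Hochberg adjustment. The advantage of learning the baseline can be as large as possible.

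**Corollary.** *Let $\ell^7\le T\le n^{1/2-\epsilon}$. There is a sequence satisfying (A) along which the DP rule finds, in expectation, a fraction $1-o(1)$ of the sites with unequal rates and makes $o(np)$ false discoveries. Along the same sequence, every rule that thresholds the exact P-values, even at a data-dependent cutoff, has $R\ge(1-o(1))np$. This is asymptotically no better than never rejecting.*

*Proof.* Use one block, with $P=\frac12\delta_{\nu^-}+\frac12\delta_{\nu^+}$, $D^2=3\ell/4$ and $p=n^{-1/2}$. The region where $(|U|,V)$ is within Euclidean distance $\ell^{1/4}$ of $(D,0)$ has null probability $n^{-3/4+o(1)}=o(p)$. Under unequal rates its probability is $1-o(1)$. So (A) holds, and by Theorem 1 the DP rule has $R\le(1/2+o(1))np$.

Let $e_0$ be its rejection probability under equal rates, and $e_1$ its acceptance probability under unequal rates. Then
$$
R=\rho n(1-p)e_0+\tfrac12np(1-e_0+e_1),
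$$
which forces $e_0=o(p)$ and $e_1\to0$.

By (5), the exact P-value is $\exp\{-U^2/2+o(\ell)\}$ when $U,V=O(\sqrt\ell)$. A typical site with unequal rates thus has P-value $n^{-3/8+o(1)}$. With probability tending to one, the P-values below $n^{-2/5}$ include those of $n^{3/5-o(1)}$ nulls but only $o(np)$ signals. A cutoff above this level makes far more than $np$ false discoveries, and a cutoff below it misses almost all signals. ∎

## 6 Conclusive remarks

The Dirichlet process Poisson–Gamma test matches the Bayes oracle when mean counts stay polynomially below $\sqrt n$, and the exponent $1/2$ is sharp. The testing problem itself permits optimality up to exponent $1$.

Our results concern the testing rule at a given resolution, with equal exposures, fixed hyperparameters, and data from the two-groups model with unknown $(p,P)$. We have not analyzed the pruning step, empirical Bayes estimation of the base measure, or the critical windows $T=n^{1/2+o(1)}$ and $T=n^{1+o(1)}$. The proof of Theorem 3 exploits the small probability that the DP gives to new clusters. It is open whether a prior that learns this probability, through a random precision or a Pitman–Yor discount, is optimal throughout the range of Theorem 2.
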